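\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\Yimp{\mathbf{Y}^{\textrm{imp}}_{\theta}}
\def\Dobs{\mathbf{D}^{\textrm{obs}}}
\def\Tobs{T^{\textrm{obs}}}
\def\Wrep{\mathbf{W}^{\textrm{rep}}}
\def\cW{\mathcal{W}}
\def\cA{\mathcal{A}}
\def\bs{\mathbf{s}}

\title{Bounding the Monte Carlo error of the Fisher randomization test by reweighting a single assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-value function of a Fisher randomization test (FRT) is usually estimated from $K$ random assignments. Luo, Dasgupta, Xie and Liu proved that, for a monotone test statistic, the uniform error of this estimate exceeds $\epsilon$ with probability at most $4e^{-K\epsilon^2/8}$. We give a half-page, self-contained proof, which adds weight $2\epsilon$ to one assignment and compares two finite sums. The argument (i) uses no symmetrization, martingale, maximal inequality or moment generating function, (ii) needs no continuity assumption, and (iii) yields the smaller bound $2e^{-2K\epsilon^2/(1+2\epsilon)}$.
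\end{abstract}

\section{Introduction}

Testing every sharp null hypothesis of a constant treatment effect with the Fisher randomization test (FRT) produces a $p$-value function, from which interval estimates can be read off. Since a design typically admits too many assignments to list, this function is estimated by simulation, and its error has to be controlled at all values of the effect at once. \citet[Theorem 2]{Luo2020} obtained such control, with a bound that involves neither the design nor the number of units. That theorem is the subject of this paper.

Two routes to it are known. The first is the original one. It introduces an independent copy of the Monte Carlo sample and random signs, dominates the resulting process by a simple random walk, and applies the reflection principle. It then converts tail bounds to exponential moments and finishes with Hoeffding's inequality and an optimization.

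The second route views the estimate as an empirical distribution function and invokes the inequality of \citet{DKW1956}, with the constant of \citet{Massart1990}. The work then lies in the proof of that inequality. \citet{Reeve2024} shortened the proof greatly, using a reverse martingale, Doob's maximal inequality and a saddle point lemma, and \citet{LeBoudec2026} reports a further simplification. We review these and related arguments in Section \ref{ss:overview}.

In this paper we work directly on the finite set of assignments. Raising the weight of one well-chosen assignment by $2\epsilon$ multiplies the total weight of all Monte Carlo samples by $(1+2\epsilon)^K$. It multiplies the total weight of the samples that overestimate some $p$-value by more than $\epsilon$ by at least $e^{2K\epsilon}$. The latter samples must therefore have been rare. This observation gives (i) a proof of the theorem whose only analytic inputs are two one-line estimates of a logarithm, (ii) better constants under a weaker hypothesis, and (iii) with one optional paragraph of calculus, Massart's constant. The closest earlier work is that of \citet{Reeve2024}, and the remarks in Section \ref{sec:main} say what is shared with it.

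Section \ref{sec:fund} fixes notation and describes earlier results. Section \ref{sec:main} states the bound, Section \ref{sec:size} considers Monte Carlo sample sizes, and Section \ref{sec:disc} concludes. A toy example and all proofs are in the supplementary materials.

\section{Fundamentals} \label{sec:fund}

\subsection{The $p$-value function and its Monte Carlo estimate} \label{ss:frt}

For an experiment on $N$ units, let $\pi$ be the assignment mechanism and let $\cW \subseteq \{0,1\}^N$ be the finite set of assignments $w$ with $\pi(w)>0$. The sharp null hypothesis that $Y_i(1)-Y_i(0)=\theta$ for every unit $i$, together with the observed data $\Dobs$, determines a full table $\Yimp$ of potential outcomes. For a test statistic $T$ with observed value $\Tobs$, put
$$A_\theta=\{w\in\cW: T(\Yimp,w)\ge \Tobs\}.$$
Given independent draws $\Wrep_1,\ldots,\Wrep_K$ from $\pi$, the $p$-value function and its estimate are, in the notation of \citet{Luo2020},
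\begin{equation}
p^{L+}(\Dobs,\theta)=\pi(A_\theta), \qquad
\widehat p_K^{L+}(\Dobs,\theta)=\frac1K\,\#\{k:\Wrep_k\in A_\theta\}. \label{eq:p}
\end{equation}
We denote the uniform error by
$$\Delta_K=\sup_\theta\left|\widehat p_K^{L+}(\Dobs,\theta)-p^{L+}(\Dobs,\theta)\right|.$$
The data are held fixed and probabilities refer to the $K$ draws. The bounds below do not involve $\Dobs$, so they also hold after averaging over it.

\subsection{A brief overview of earlier bounds} \label{ss:overview}

Assuming that $\theta\mapsto T(\Yimp,w)$ is non-decreasing and right continuous for each $w$, \citet{Luo2020} showed that
\begin{equation}
P(\Delta_K>\epsilon)\le\min\left\{1,\,4e^{-K\epsilon^2/8}\right\} \quad\mbox{for all } \epsilon>0. \label{eq:Luo}
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz--Massart (DKWM) inequality states that the empirical distribution function $F_K$ of $K$ independent draws from $F$ satisfies $P(\sup_t|F_K(t)-F(t)|>\epsilon)\le 2e^{-2K\epsilon^2}$. It implies (\ref{eq:Luo}). \citet{Reeve2024} proves it, along with a local refinement, by applying Doob's inequality to the reverse martingale
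\begin{equation}
(1+\lambda)^{-K}\left(1+\frac{\lambda}{F(t)}\right)^{KF_K(t)}, \label{eq:Reeve}
\end{equation}
where $\lambda$ is defined implicitly through a saddle point. The proof of \citet{LeBoudec2026} also concerns the sharp inequality. We know it only through its abstract and do not attempt a step-by-step comparison.

Other arguments give up the sharp constant. A classical one passes to uniform variables, cuts the line at the median, and combines a maximal inequality for the martingale $(F_K-F)/(1-F)$ with a binomial exponential moment \citep[cf.][]{SW1986}. \citet[Appendix A]{DDS2011} also cut at the median, prove a weaker tail bound and then strengthen it. Their result requires $K\epsilon^2\ge576$. None of these results is used below.

\section{Bounding the Monte Carlo error by reweighting} \label{sec:main}

The only feature of the sets $A_\theta$ that matters is that they are nested.

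\begin{definition}[\textbf{Chains and overfull sets}]
A family $\cA$ of subsets of $\cW$ is a \emph{chain} if, of any two members, one contains the other. For a sample $\bs=(w_1,\ldots,w_K)\in\cW^K$, let $n_A(\bs)=\#\{k:w_k\in A\}$. Given $\epsilon>0$, the set $A$ is \emph{overfull} for $\bs$ if $n_A(\bs)>K\{\pi(A)+\epsilon\}$.
\end{definition}

\begin{proposition} \label{prop:chain}
Let $\cA$ be a chain, let $\epsilon>0$, and let $E\subseteq\cW^K$ be the set of samples for which some member of $\cA$ is overfull. Then the product measure $\pi^K$ satisfies
$$\pi^K(E)\le(1+2\epsilon)^K e^{-2K\epsilon}.$$
\end{proposition}

Applying this to the sets $A_\theta$ and to their complements gives the theorem.

\begin{theorem} \label{thm:main}
Suppose that $\theta\mapsto T(\Yimp,w)$ is non-decreasing for each $w\in\cW$. Then, for every $K\ge1$ and $\epsilon>0$,
\begin{equation}
P(\Delta_K>\epsilon)\le 2\exp\left(-\frac{2K\epsilon^2}{1+2\epsilon}\right), \label{eq:main}
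\end{equation}
and (\ref{eq:Luo}) holds.
\end{theorem}

\noindent\textbf{Implications of Theorem \ref{thm:main} and remarks on its proof}

\begin{enumerate}
\item Replacing $\ge$ in the definition of $A_\theta$ by $>$, $\le$ or $<$ again produces a chain. The bound therefore holds for each of the four one-sided $p$-value functions of \citet{Luo2020}.

\item The ratio of weights in our proof is, up to normalization, Reeve's martingale (\ref{eq:Reeve}) at the last crossing of the boundary. Splitting an event by a first or last crossing is classical. It underlies both Doob's inequality and the exact one-sided distribution of \citet{BT1951}. The standard logarithmic inequality that we use also appears in \citet{Reeve2024}, where it verifies a concavity property.

\item The simplification has two sources. Reading (\ref{eq:Reeve}) as the effect of adding weight to one point replaces the filtration, the martingale computation and the maximal inequality by the fact that a subset weighs no more than the whole. Taking that weight to be $2\epsilon$ makes the boundary $p+\epsilon$ the midpoint of a set's old weight $p$ and its new weight $p+2\epsilon$. One inequality then covers all $p$, and neither a saddle point nor an estimate of a Kullback--Leibler divergence is needed.
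\end{enumerate}

\section{Choosing the Monte Carlo sample size} \label{sec:size}

The factor $1+2\epsilon$ in (\ref{eq:main}) can be removed by tuning the added weight. This recovers the one-sided bound of \citet{Massart1990}, in the unrestricted form due to \citet{Reeve2024}. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{proposition} \label{prop:sharp}
In the setting of Proposition \ref{prop:chain}, $\pi^K(E)\le e^{-2K\epsilon^2}$. Hence, in the setting of Theorem \ref{thm:main}, $P(\Delta_K>\epsilon)\le2e^{-2K\epsilon^2}$.
\end{proposition}

Table \ref{tab:K} compares the three bounds. At the accuracies shown, Theorem \ref{thm:main} cuts the number of draws called for by (\ref{eq:Luo}) by a factor of about 15 to 18, and tuning gains little more.

\begin{table}[ht]
\centering\small
\caption{Smallest $K$ for which each bound is at most $0.01$} \label{tab:K}
\medskip
\begin{tabular}{l|rrr} \hline
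$\epsilon$ & Bound (\ref{eq:Luo}) & Theorem \ref{thm:main} & Proposition \ref{prop:sharp} \\ \hline
0.1   & 4794     & 318     & 265 \\
0.05  & 19173    & 1166    & 1060 \\
0.01  & 479318   & 27022   & 26492 \\
0.001 & 47931717 & 2654458 & 2649159 \\ \hline
\end{tabular}
\end{table}

\section{Discussion and future directions} \label{sec:disc}

The uniform accuracy of a simulated $p$-value function follows from nestedness and one comparison of weights. The method is not confined to randomization tests. For an arbitrary distribution function $F$, finitely many rational thresholds cut the line into finitely many cells, and Proposition \ref{prop:sharp} applies with the cells of positive probability in place of $\cW$. Letting the thresholds increase to all the rationals gives the DKWM inequality, by right continuity of $F_K-F$.

The argument does rely on nestedness, which can fail for studentized statistics, as Example 1 of \citet{Luo2020} shows. It would be useful to have an equally direct argument for such statistics.

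\newpage
\section*{Supplementary materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Demonstrating the reweighting}

\begin{example}[A toy example]
Take four equally likely assignments $a,b,c,d$ and the chain $\{a\}\subset\{a,b\}\subset\{a,b,c\}$, with $K=2$ and $\epsilon=0.2$. Then $E$ is the disjoint union of the three product sets $\{a,b,c\}^2$, $\{a\}\times\{d\}$ and $\{d\}\times\{a\}$. Adding $0.4$ to the weight of $a$ multiplies their weights by about $2.35$, $2.6$ and $2.6$. Each factor exceeds $e^{2K\epsilon}\approx2.23$, while the weight of all samples grows only by $1.4^2=1.96$.
\end{example}

\subsection{Proof of results}

\subsubsection*{Proof of Proposition \ref{prop:chain}}

\begin{proof}
The empty set is never overfull, so discard it from $\cA$. If no member remains, $E$ is empty. Otherwise, let $\nu$ be the measure obtained from $\pi$ by adding weight $2\epsilon$ to one point of the smallest member of $\cA$. That point lies in every $A\in\cA$, so $\nu(A)=\pi(A)+2\epsilon$, and $\nu$ agrees with $\pi$ outside $A$.

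For $\bs=(w_1,\ldots,w_K)\in E$, let $A$ be the \emph{largest} overfull member of $\cA$. Define the \emph{box} of $\bs$ by letting the entries that lie in $A$ move freely within $A$:
$$B=B_1\times\cdots\times B_K,\qquad
B_k=\begin{cases}A, & w_k\in A,\\ \{w_k\}, & w_k\notin A.\end{cases}$$
Such moves do not change the count of $A$ or of any set containing $A$. Every sample in $B$ therefore lies in $E$, has the same largest overfull set, and has the same box. So the distinct boxes partition $E$.

For the box above, write $p=\pi(A)>0$. Then
\begin{equation}
\frac{\nu^K(B)}{\pi^K(B)}=\left(\frac{p+2\epsilon}{p}\right)^{n_A(\bs)}
\ge\left(\frac{p+2\epsilon}{p}\right)^{K(p+\epsilon)}\ge e^{2K\epsilon}, \label{eq:ratio}
\end{equation}
where the last step is $\log\frac{1+x}{1-x}=2(x+x^3/3+\cdots)\ge2x$ at $x=\epsilon/(p+\epsilon)$. Summing over the boxes,
\[ e^{2K\epsilon}\,\pi^K(E)\le\nu^K(E)\le\nu^K(\cW^K)=(1+2\epsilon)^K. \qedhere \]
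\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
By monotonicity, the sets $A_\theta$ form a chain, and so do their complements. By (\ref{eq:p}), $\Delta_K>\epsilon$ means that a member of one of these two chains is overfull for $(\Wrep_1,\ldots,\Wrep_K)$. Proposition \ref{prop:chain} gives $P(\Delta_K>\epsilon)\le2(1+2\epsilon)^Ke^{-2K\epsilon}$, and (\ref{eq:main}) follows from
$$2\epsilon-\log(1+2\epsilon)=\int_0^{2\epsilon}\frac{u}{1+u}\,du\ge\frac{2\epsilon^2}{1+2\epsilon}.$$
For $\epsilon<1$ the last quantity exceeds $\epsilon^2/8$, and for $\epsilon\ge1$ the event $\Delta_K>\epsilon$ is impossible. This proves (\ref{eq:Luo}).
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
We may assume $\epsilon<1$, since otherwise $E$ is empty. Repeat the proof of Proposition \ref{prop:chain} with added weight $\lambda>0$ in place of $2\epsilon$, omitting the last step of (\ref{eq:ratio}). This gives
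$$\pi^K(E)\le\exp\Big\{-K\inf_{p>0}g_\lambda(p)\Big\},\qquad
g_\lambda(p)=(p+\epsilon)\log\frac{p+\lambda}{p}-\log(1+\lambda).$$
In the variable $y=1/(p+\epsilon)\in(0,1/\epsilon)$, the first term of $g_\lambda$ equals $\int_{-\epsilon}^{\lambda-\epsilon}(1+vy)^{-1}dv$, which is convex in $y$. Hence any stationary point of $g_\lambda$ is a global minimum.

For $0<r<1-\epsilon$, set $q=r+\epsilon$ and $\lambda=\epsilon/(1-q)$. Then $1+\lambda=(1-r)/(1-q)$ and $r+\lambda=q(1+\lambda)$, so the derivative of $g_\lambda(p)$ at $p=r$ is
$$\log\frac{r+\lambda}{r}-\frac{q\lambda}{r(r+\lambda)}=\log\frac{q(1-r)}{r(1-q)}-\frac{\epsilon}{r(1-r)}.$$
The right side is continuous in $r$, tends to $-\infty$ as $r\downarrow0$, and tends to $+\infty$ as $r\uparrow1-\epsilon$. Choose $r$ at which it vanishes. For the corresponding $\lambda$,
$$\inf_{p>0}g_\lambda(p)=g_\lambda(r)=q\log\frac qr+(1-q)\log\frac{1-q}{1-r}=\int_r^q\frac{q-u}{u(1-u)}\,du\ge2\epsilon^2,$$
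because $u(1-u)\le1/4$. (This last step is the usual proof of Pinsker's inequality.) The bound on $\Delta_K$ follows from the two chains used for Theorem \ref{thm:main}.
\end{proof}

\end{document}
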